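\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=3.2cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Len}{\mathcal{L}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Identifiable latent coordinates on random manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear latent variable model can be reparametrized without changing the
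distribution of the data, so its latent coordinates are usually regarded as
arbitrary. Random decoders are known to reduce this ambiguity as the number of
observed variables tends to infinity. We show that one more observed than
latent variable is enough to remove it. Almost every decoder drawn from a
Gaussian process with RBF kernel is identifiable up to an affine map among all
entire decoders of order less than four, and up to a rigid motion among typical
draws. This holds for every latent density and under isotropic Gaussian noise
of unknown variance. The conditions on dimension and order are both sharp. We
deduce posterior consistency of the Bayesian Gaussian process latent variable
model in fixed dimension, and affine identifiability of deep Gaussian processes
with increasing widths. The proof compares path lengths with the expected
metric on the complexified latent space.
\end{abstract}

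\section{Introduction} \label{sec:intro}

\emph{Identifiability} decides whether a learned representation may be read as
a statement about the data. Suppose that observations $x \in \RR^n$ arise as
$x = f(z)$, possibly with added noise, where the latent variable $z \in \RR^d$
has law $\mu$. For any diffeomorphism $\psi$ of $\RR^d$, the decoder
$f \circ \psi$ and the latent variable $\psi^{-1}(z)$ give the same
observations. The ambiguity survives even if the coordinates of $z$ are known
to be independent \cite{HP99, L19}. A basic problem of representation learning
is to find classes of decoders for which it disappears. We ask three things of
such a class:
\begin{itemize}
\item \textbf{Genericity:} it should contain almost every draw from a standard
  nonparametric prior on functions.
\item \textbf{No side information:} the law of $x$ should be all that is
  needed, and the latent density should be unknown and arbitrary.
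\item \textbf{Exactness:} the latent variables should be determined up to an
  affine map, or better a rigid motion, for the given number $n$ of outputs.
\end{itemize}
As far as we know, it has been open whether such a class exists for any $n$.

\textbf{Structured models} give exact results. Some use auxiliary variables
\cite{K20}. Others require the decoder to be a local isometry \cite{HRW21} or a
conformal map \cite{BBS22}, or combine a piecewise affine decoder with a
Gaussian mixture \cite{KRRA22}. Closest to our setting, Ahuja et al.\
\cite{AMWB23} obtain affine identifiability with an essentially arbitrary
latent law. Their decoder is a polynomial of known degree $k$ whose coefficient
matrix has full column rank, which requires $n \geq \binom{d+k}{k}$. One may
also give up on coordinates: Syrota et al.\ \cite{S25} show that the geometry
of the pullback metric is identifiable.

\textbf{Random decoders} give generic results, but so far only approximate
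ones. Ghosh et al.\ \cite{G23} construct random decoders whose Jacobians have
nearly orthogonal columns when $n \gg d$. Buchholz and Sch\"olkopf \cite{BS24}
show that certain random decoders approach local isometries as $n \to \infty$,
and recover the latent variables up to an error governed by the deviation from
isometry. Whiteley et al.\ \cite{WGR22} recover the latent geometry behind a
growing number of random fields. In a related vein, Cui and Xu \cite{CX26}
bound the ambiguity of generalized linear decoders with an unspecified latent
law by a quantity that vanishes as $n \to \infty$.

Our starting point is the work of Eklund and Hauberg \cite{EH19}. They show
that on a random manifold of high codimension, the expected length of a fixed
curve equals its length in the deterministic \emph{expected metric}
\cite{T14}, up to a relative error $\mathcal{O}(1/n)$. For a stationary
isotropic process the expected metric is a multiple of the Euclidean one, so it
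singles out the true coordinates. The difficulty is that the data come from one
draw of the decoder, restricted to the support of $\mu$, with $n$ fixed.

\textbf{In this paper}, we show that this one draw is enough. Let $f$ be drawn
from the Gaussian process with radial basis function (RBF) kernel, the usual
prior of the Gaussian process latent variable model (GPLVM) \cite{L05}, and let
$n \geq d+1$. With probability one, every entire decoder $g$ of order less than
four that produces the same data distribution as $f$, from any latent density,
has the form $g = f \circ A$ with $A$ affine. If $g$ is also a typical draw,
then $A$ is a rigid motion (Theorem~\ref{thm:main}).

The proof takes the principle of \cite{EH19}, that random lengths follow the
expected metric, to complex latent points. There the expected metric grows like
$\exp(2\|\im z\|^2)$. We prove a lower bound of nearly the corresponding size
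for the lengths of \emph{all} sufficiently long curves at once. The role of
high codimension is played by many points on the same curve, each of which adds
$n$ random values and only $d$ degrees of freedom. The bound has two
consequences. Every local reparametrization extends to the whole complex space,
and unless it is affine it makes the decoder grow too fast.

Several ingredients are classical. The extension step is modelled on the
continuation of local isometries between complete analytic manifolds
\cite{KN63}, and the growth step on P\'olya's theorem about compositions of
entire functions \cite{P26}. Completeness of random metrics has been studied in
first passage percolation \cite{LW10}. Anderes and Chatterjee \cite{AC09}
recover a deformation from one draw of a Gaussian field by a different
mechanism, which uses rough sample paths and observed locations.

We first treat deterministic decoders (Sec.~\ref{sec:entire}) and then describe
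the Gaussian process on the complex latent space (Sec.~\ref{sec:gp}). The
length bound and the main theorem follow (Sec.~\ref{sec:main}). Finally we turn
to posterior consistency and to deep models (Sec.~\ref{sec:gplvm}).

\section{Entire decoders} \label{sec:entire}

By a \emph{decoder} we mean an entire map $g: \CC^m \to \CC^n$ that sends
$\RR^m$ into $\RR^n$. We write $J_g$ for its Jacobian and $g_*\nu$ for the law
of $g(w)$ when $w$ has law $\nu$ on $\RR^m$. The Hermitian norm is $\|\cdot\|$,
while $z \cdot w = \sum_j z_j w_j$ is bilinear. Densities are with respect to
Lebesgue measure. We will use the \emph{identity theorem} in the following
form: a holomorphic function on $\CC^m$, or on a ball with real center, that
vanishes on a subset of $\RR^m$ of positive measure is zero.

\textbf{Growth.} Put $\|g\|_r = \max_{\|w\| \leq r} \|g(w)\|$. We say that $g$
has \emph{order less than four} if, for some $C$ and some $0 < \rho < 4$,
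\begin{equation} \label{eq:order}
  \|g\|_r \leq \exp\big(C(1+r)^{\rho}\big) \quad \text{for all } r \geq 0.
\end{equation}
Polynomials, finite sums of Fourier features or of Gaussian bumps, and networks
with one hidden layer of erf or GELU units all satisfy Eq.~\ref{eq:order} with
$\rho = 2$. We shall see that the same is true of draws from the RBF process.

\textbf{Lengths \& simple points.} Curves are continuous. The length $\Len$ of
a curve in $\CC^n$ is the supremum of the lengths of inscribed polygons.

\begin{definition}
A decoder $f: \CC^d \to \CC^n$ is \emph{complete} if for every $p \in \CC^d$
and $L < \infty$, the curves $\gamma$ that start at $p$ and satisfy
$\Len(f \circ \gamma) \leq L$ all lie in one bounded set. A point $p \in \RR^d$
is \emph{simple} for $f$ if $J_f(p)$ has rank $d$ and $f(z) \neq f(p)$ for all
$z \in \CC^d \setminus \{p\}$.
\end{definition}

We do not ask that $f$ be injective, proper or an immersion.

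\textbf{Analytic sets.} We need the following facts \cite{C89}. An analytic
subset of $\CC^d$ is locally path connected, and it is finite if it is compact.
An analytic set $\Gamma$ of pure dimension one has a \emph{normalization}. This
is a Riemann surface with at most countably many components, together with a
proper holomorphic map onto $\Gamma$ that has finite fibers and is
biholomorphic over the regular points.

It follows that a complete decoder has discrete fibers. Indeed, a curve
$\gamma$ inside a fiber has $\Len(f \circ \gamma) = 0$. Each connected
component of the fiber is therefore a compact analytic set, and hence a point.

\begin{lemma} \label{lem:lift}
Let $f: \CC^d \to \CC^n$ be a complete decoder and let $G: \CC \to \CC^n$ be
entire. Suppose that $\psi$ is holomorphic near $0$, that $f \circ \psi = G$
there, and that $p = \psi(0)$ is simple. Then $\psi$ extends to an entire map
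$\CC \to \CC^d$.
\end{lemma}

\begin{proof}
The analytic set $\Gamma = \{(t,z) \in \CC \times \CC^d : f(z) = G(t)\}$ meets
each hyperplane $t = \text{const}$ in a discrete set, so its dimension is at
most one. Let $(\pi, \chi): S \to \CC \times \CC^d$ be the normalization of its
one-dimensional part. The function $\pi$ is nonconstant on every component of
$S$. Hence it is open, has discrete fibers and countably many critical values,
and takes the form $\zeta \mapsto t_0 + \zeta^k$ in suitable local coordinates.
Since $p$ is simple, $(0,p)$ is the only point of $\Gamma$ over $t = 0$, and
near this point $\Gamma$ is the graph of $\psi$. So $\pi^{-1}(0)$ is a single
point $s_0$, which is not critical.

We claim that for every $s \in S$, every line segment $\sigma: [0,1] \to \CC$
starting at $\pi(s)$ lifts to a curve in $S$ starting at $s$. By the local form
of $\pi$, a lift on $[0,u]$ with $u < 1$ can be prolonged. Now let
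$\tilde\sigma$ be a lift on $[0,u)$. The curve
$f \circ \chi \circ \tilde\sigma = G \circ \sigma$ has finite length, so
$\chi \circ \tilde\sigma$ is bounded by completeness. As $(\pi,\chi)$ is
proper, $\tilde\sigma$ stays in a compact set. Its cluster set at $u$ is
therefore nonempty and connected. It lies in the discrete set
$\pi^{-1}(\sigma(u))$, so it is a point and $\tilde\sigma$ extends to $[0,u]$.
A maximal lift is thus defined on $[0,1]$, as claimed.

Lifting segments from $s_0$ shows that $\pi$ is onto. Next let $t$ be such that
the segment from $t$ to $0$ contains no critical value. Every point of
$\pi^{-1}(t)$ is the start of a lift of this segment, and all these lifts end
at $s_0$. They coincide, because $\pi$ is a local homeomorphism along them.
Hence $t$ has just one preimage. Such $t$ are dense, while the points with more
than one preimage form an open set, since $\pi$ is open. So $\pi$ is a
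biholomorphism onto $\CC$, and $\chi \circ \pi^{-1}$ extends $\psi$.
\end{proof}

\textbf{Models with the same data distribution.} The lemma turns an equality of
distributions into a global identity between decoders.

\begin{proposition} \label{prop:factor}
Let $f: \CC^d \to \CC^n$ be a complete decoder and $\mu$ a probability measure
concentrated on its simple points. Let $g: \CC^m \to \CC^n$ be a decoder and
$\nu$ a probability measure on $\RR^m$ with a density. If $g_*\nu = f_*\mu$,
then there is a unique decoder $\psi: \CC^m \to \CC^d$ with
$g = f \circ \psi$. It satisfies $\psi_*\nu = \mu$.
\end{proposition}

\begin{proof}
Every simple point has a neighborhood $U \subseteq \CC^d$ on which $P \circ f$
is biholomorphic onto its image, for some coordinate projection
$P: \CC^n \to \CC^d$. We may therefore choose such $U$ and $P$ together with a
compact set $Y \subset U$ of simple points with $\mu(Y) > 0$. The set
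$E = \{w \in \RR^m : g(w) \in f(Y)\}$ has $\nu(E) = \mu(Y) > 0$. So some
$w_0 \in E$ has the property that all its neighborhoods meet $E$ in positive
Lebesgue measure. On a small ball around $w_0$ define
$\psi = (P \circ f|_U)^{-1} \circ P \circ g$. The identity $f \circ \psi = g$
holds at the points of $E$, and hence on the ball. Moreover
$p = \psi(w_0) \in Y$.

Expand $\psi(w_0 + v) = \sum_j \psi_j(v)$ in homogeneous polynomials. For each
unit vector $v \in \CC^m$, Lemma~\ref{lem:lift} extends
$t \mapsto \psi(w_0 + tv)$ to an entire map $\psi^v$, and
$f(\psi^v(t)) = g(w_0 + tv)$. For $|t| \leq R$, the curve
$u \mapsto \psi^v(ut)$, $u \in [0,1]$, starts at $p$, and its image under $f$
has length at most $R \max_{\|w - w_0\| \leq R} \|J_g(w)\|$. Completeness gives
$\|\psi^v(t)\| \leq C_R$ uniformly in $v$, and Cauchy's estimate gives
$\|\psi_j(v)\| \leq C_R R^{-j}$. As $R$ is arbitrary, the series defines an
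entire map $\psi$, and $f \circ \psi = g$ on $\CC^m$.

For $w \in E$ the point $g(w)$ has just one preimage under $f$, and that
preimage is real. By the identity theorem, $\psi$ is unique and
$\psi(w) = \overline{\psi(\bar w)}$, so $\psi$ is a decoder. Finally, every
compact set $Y'$ of simple points satisfies $f^{-1}(f(Y')) = Y'$, whence
\[
  \psi_*\nu(Y') = g_*\nu(f(Y')) = f_*\mu(f(Y')) = \mu(Y').
\]
By inner regularity the two probability measures agree on the set of simple
points. This set carries all of $\mu$, so they are equal.
\end{proof}

\section{Gaussian processes on the complex latent space} \label{sec:gp}

Let $\xi_\alpha$, $\alpha \in \mathbb{N}_0^d$, be independent real standard
Gaussians and put
\[
  h(z) = e^{-z \cdot z/2} \sum_{\alpha} \xi_\alpha
  \frac{z^\alpha}{\sqrt{\alpha!}}, \qquad z \in \CC^d.
\]
Almost surely $|\xi_\alpha| = \mathcal{O}(1 + |\alpha|)$, so $h$ is entire, and
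$h(\bar z) = \overline{h(z)}$. Summing the series gives
\begin{equation} \label{eq:cov}
  \EE(h(z)h(w)) = \exp\big(-(z-w) \cdot (z-w)/2\big).
\end{equation}
On $\RR^d$, then, $h$ is the centered Gaussian process with RBF kernel.

\begin{definition}
The \emph{RBF prior} $\Pi_{d,n}$ is the law of the decoder
$f = (f_1,\dots,f_n)$ whose components are independent copies of $h$. The space
of decoders carries the topology of locally uniform convergence.
\end{definition}

Other signal variances and length scales are obtained by rescaling $x$ and the
coordinates of $z$. We will use the notation
\[
  \omega(z) = e^{\|\im z\|^2}, \qquad
  D(z,w) = \min(\|z - w\|, \|z - \bar w\|).
\]
Here $D$ is the distance between conjugate pairs, so it satisfies the triangle
inequality. From Eq.~\ref{eq:cov} we get $\EE(|h(z)|^2) = \omega(z)^2$ and
\begin{equation} \label{eq:decay}
  \frac{|\EE(h(z)h(w))|}{\omega(z)\omega(w)} = e^{-\|z - \bar w\|^2/2}
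  \leq e^{-D(z,w)^2/2}.
\end{equation}

\begin{remark} \label{rem:expected}
Differentiating Eq.~\ref{eq:cov} in both variables and setting $w = \bar z$
gives the expected metric on $\CC^d$:
\[
  \EE(\|J_f(z)v\|^2) = n\,\omega(z)^2
  \big(\|v\|^2 + 4\,|\im z \cdot v|^2\big).
\]
On $\RR^d$ this is $n$ times the Euclidean metric. Away from $\RR^d$ it
stretches lengths by about $\omega(z)$.
\end{remark}

\begin{lemma} \label{lem:simple}
Let $n > d$ and $f \sim \Pi_{d,n}$. Each fixed $p \in \RR^d$ is simple with
probability one. Hence, almost surely, almost every point of $\RR^d$ is simple.
\end{lemma}

\begin{proof}
The entries of $J_f(p)$ are independent standard Gaussians, so it has rank $d$
almost surely. We now use Bulinskaya's lemma \cite[Prop.~6.11]{AW09}. It states
that a $C^1$ random field from an open subset of $\RR^a$ to $\RR^b$, with
$b > a$ and locally uniformly bounded one-point densities, almost surely has no
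zero. Apply it to $f(z) - f(p)$ twice, as a field
$\RR^d \setminus \{p\} \to \RR^n$ and as a field
$\CC^d \setminus \RR^d \to \RR^{2n}$. The values of $h$ at distinct points are
linearly independent, because the sequences $(z^\alpha)_\alpha$ are. Taking the
points $z, p$ in the first case and $z, \bar z, p$ in the second shows that the
covariance matrices are nondegenerate. They are continuous in $z$, so the
densities are locally uniformly bounded.

The pairs $(f,p)$ with $p$ not simple for $f$ form a countable union of closed
sets, so the last claim follows from Fubini's theorem.
\end{proof}

\subsection{The expected metric from a single draw}

For a decoder $g$ on $\CC^d$, let $M_g = J_g^T J_g$ be the pullback metric on
$\RR^d$. Its \emph{averaged metric}, when the limit along the integers exists,
is
\[
  \overline{M}_g = \lim_{j \to \infty} j^{-2d}
  \int_{[0,j^2]^d} M_g(w) \,\mathrm{d}w.
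\]

\begin{lemma} \label{lem:average}
Almost surely, $f \sim \Pi_{d,n}$ has the following property. For every
invertible real affine map $A(w) = Hw + b$, we have
$\overline{M}_{f \circ A} = n H^T H$.
\end{lemma}

\begin{proof}
We have $\EE(M_f(p)) = n \Id$. By Isserlis' formula, the covariance of an entry
of $M_f(p)$ with an entry of $M_f(q)$ is $\mathcal{O}(e^{-\|p-q\|^2/2})$. For a
fixed box $Q$, the entries of the average of $M_f$ over $j^2 Q$ thus have
variance $\mathcal{O}(j^{-2d})$. By Chebyshev's inequality and the
Borel--Cantelli lemma, these averages almost surely tend to $n \Id$ for all
boxes with rational corners.

Fix such an $f$ and any $A$. For large $j$, the set $H[0,1]^d + b/j^2$ lies
between two fixed finite unions of nonoverlapping rational boxes, whose volumes
can be taken as close as we like. Since $M_f$ is positive semidefinite, its
average over $A([0,j^2]^d)$ also tends to $n \Id$. Now use
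$M_{f \circ A}(w) = H^T M_f(A(w)) H$.
\end{proof}

\section{Identifiability in positive codimension} \label{sec:main}

Throughout this section $n > d$ and $f \sim \Pi_{d,n}$. The curves that arise
from a competing decoder depend on $f$, so an estimate for a fixed curve will
not do. We instead show that $f$ is very unlikely to take nearly the same value
at many separated points, and then integrate over the positions of the points.

\subsection{Many points on one curve}

\begin{lemma} \label{lem:smallball}
There is an absolute constant $T$ with the following property. Call
$(z_0,\dots,z_k)$ \emph{spread} if $D(z_i,z_j) \geq T|i-j|$ for all $i,j$. For
every spread tuple in $\CC^d \setminus \RR^d$ and every $\delta > 0$,
\[
  \PP\Big(\max_j \|f(z_j) - f(z_0)\| \leq \delta\Big) \leq
  \prod_{j=1}^k b_j^n
  \min\Big(1, \frac{b_j}{\min(1, \|\im z_j\|)}\Big)^n,
  \qquad b_j = \frac{3\delta}{\omega(z_j)}.
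\]
\end{lemma}

\begin{proof}
The components of $f$ are independent, so it suffices to prove the bound for
$h$, with exponent $1$ in place of $n$. Let $y = \im z \neq 0$. Since
$\EE(h(z)^2) = 1$ and $\EE(|h(z)|^2) = \omega(z)^2$, the variables $\re h(z)$
and $\im h(z)$ are independent, with variances
$s_\pm^2 = (\omega(z)^2 \pm 1)/2$. Using $1 - e^{-2u} \geq \min(1,u)/2$ for
$u \geq 0$, we get
\begin{equation} \label{eq:std}
  s_+ \geq \tfrac12\,\omega(z), \qquad
  s_- \geq \tfrac12\,\omega(z) \min(1, \|y\|).
\end{equation}

We claim that both $\re h(z)/s_+$ and $\im h(z)/s_-$ can be written as
$\int (h/\omega) \,\mathrm{d}\lambda$, for a complex measure $\lambda$ that has
total variation at most $C_0 = 2e^4$ and is supported in
$\{w : D(w,z) \leq 3\}$. For the real part, and for the imaginary part when
$\|y\| \geq 1$, use point masses at $z$ and $\bar z$ together with
Eq.~\ref{eq:std}. When $\|y\| < 1$, use Eq.~\ref{eq:std} and the residue
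formula
\[
  \frac{\im h(z)}{\|y\|} = \frac{1}{2\pi i} \oint_{|\zeta| = 2}
  \frac{h(\re z + \zeta y/\|y\|)}{\zeta^2 + \|y\|^2} \,\mathrm{d}\zeta.
\]
On this contour $\omega \leq e^4$ and the denominator has modulus at least $3$.

Consider the $2(k+1)$ standardized real and imaginary parts at $z_0,\dots,z_k$,
and let $T \geq 6$. By the claim and Eq.~\ref{eq:decay}, two of them that
belong to $z_i$ and $z_j$, $i \neq j$, have correlation at most
$C_0^2 \exp(-(T|i-j| - 6)^2/2)$ in modulus. Choose $T$ so large that
\[
  4C_0^2 \sum_{l \geq 1} e^{-(Tl - 6)^2/2} \leq \tfrac12.
\]
By diagonal dominance the correlation matrix is then at least $\frac12 \Id$.
The same holds for the conditional covariance of the last $2k$ variables given
$h(z_0)$, which is a Schur complement. Conditionally on $h(z_0)$, these
variables are therefore distributed as an $\N(0, \frac12 \Id)$ vector plus an
independent vector. The event in question confines each of them to an interval
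of length $2\delta/s_\pm$. The density of $\N(0,\frac12)$ is at most
$1/\sqrt{\pi}$, so the probability is at most the product of the $2k$ numbers
$\min(1, 2\delta/(\sqrt{\pi} s_\pm))$. Now apply Eq.~\ref{eq:std} and
$4/\sqrt{\pi} < 3$.
\end{proof}

\subsection{A length bound for all curves}

The next result should be compared with Remark~\ref{rem:expected}. It says that,
up to an arbitrarily small power, no curve escapes the stretching prescribed by
the expected metric.

\begin{proposition} \label{prop:length}
For every $\eta \in (0,1)$ there is a constant $\ell = \ell(d,\eta)$ such that
the following holds almost surely, with a random constant $c > 0$. Every curve
$\gamma$ in $\CC^d$ from a point $z$ to a point $z'$ with $D(z,z') \geq \ell$
satisfies
\[
  \Len(f \circ \gamma) \geq c\,\frac{\omega(z)^{1-\eta}}{(1 + \|z\|)^{\eta}}.
\]
Moreover, $f$ almost surely satisfies Eq.~\ref{eq:order} with $\rho = 2$.
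\end{proposition}

\begin{proof}
As $\eta$ is arbitrary, it is enough to prove the bound with $2\eta$ in place
of $\eta$. Put
\[
  \theta = \frac{\eta}{8d+2}, \qquad
  k = \Big\lceil \frac{12d+2}{\eta} \Big\rceil, \qquad
  \ell = k(T+2), \qquad R = \ell + 2.
\]
Fix a lattice in $\CC^d$ that has a point within distance $1$ of every point,
and a parameter $t \geq 1$. For a lattice point $a$, let
\[
  W = W_a = t\,\omega(a)(1 + \|a\|), \qquad B_a = \{z : D(z,a) \leq R\}.
\]
Constants $C$ below depend on $d$, $n$ and $\eta$, but not on $a$ or $t$. If
$D(z,a) \leq R+1$, then
\[
  |\log \omega(z) - \log \omega(a)| \leq 2(R+1)\|\im a\| + (R+1)^2
  \leq \tfrac{\theta}{2} \|\im a\|^2 + C,
\]
and hence
\begin{equation} \label{eq:weights}
  C^{-1} W^{-\theta/2} \leq \omega(z)/\omega(a) \leq C W^{\theta/2}.
\end{equation}

We first bound $\Lambda_a = \sup_{B_a} (\|f\| + \|J_f\|)$. Conjugation symmetry
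and the interior estimates for holomorphic functions give
$\Lambda_a \leq C \int_{\|z-a\| \leq R+1} \|f(z)\| \,\mathrm{d}z$. Let
$q = (4d+2)/\theta$. The $L^q$ norm of $\|f(z)\|$ is at most $C\omega(z)$. By
Minkowski's inequality and Eq.~\ref{eq:weights}, that of $\Lambda_a$ is at most
$C\omega(a) W^{\theta/2}$. Markov's inequality yields
\begin{equation} \label{eq:lip}
  \PP\big(\Lambda_a > \omega(a) W^{\theta}\big) \leq C W^{-2d-1}.
\end{equation}

Next let $V_a$ be the Lebesgue measure of the set of spread tuples in
$B_a^{k+1}$ with $\max_j \|f(z_j) - f(z_0)\| \leq 3\omega(a) W^{-\eta}$. Apply
Lemma~\ref{lem:smallball} with $\delta = 3\omega(a) W^{-\eta}$. By
Eq.~\ref{eq:weights}, all $b_j$ are at most $b = C W^{\theta - \eta}$, and $b$
is bounded by a constant. The real parts of the points of $B_a$ lie in a ball
of radius $R$, so
\[
  \int_{B_a} \min\Big(1, \frac{b}{\min(1,\|\im z\|)}\Big)^n \mathrm{d}z
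  \leq C b^n + C b^d \int_{\RR^d} \min(1, \|y\|^{-n}) \,\mathrm{d}y
  \leq C b^d.
\]
The last integral converges because $n > d$. By Tonelli's theorem and
$n + d \geq 2d+1$,
\[
  \EE(V_a) \leq C b^{(n+d)k} \leq C W^{-(\eta - \theta)(2d+1)k}.
\]
Let $r = W^{-\eta-\theta} \leq 1$, and let $v_a$ be the volume of a product of
$k+1$ balls of radius $r$ in $\CC^d$. This is a constant times $r^{2d(k+1)}$.
Our choice of $\theta$ and $k$ gives
\[
  (\eta - \theta)(2d+1)k - 2d(k+1)(\eta + \theta)
  = \tfrac12 k\eta - 2d(\eta + \theta) \geq 2d + 1,
\]
so by Markov's inequality
\begin{equation} \label{eq:volume}
  \PP(V_a \geq v_a) \leq C W^{-2d-1}.
\end{equation}
The sum of Eq.~\ref{eq:lip} and Eq.~\ref{eq:volume} over the lattice is at most
$C t^{-2d-1}$. Almost surely, therefore, there is an integer $t$ such that
$\Lambda_a \leq \omega(a) W_a^\theta$ and $V_a < v_a$ for all $a$. Fix such a
$t$. The bound on $\Lambda_a$ gives Eq.~\ref{eq:order} with $\rho = 2$.

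Now let $\gamma$ be a curve as in the statement and $a$ a lattice point with
$\|z - a\| \leq 1$. Suppose that $\Len(f \circ \gamma) \leq \omega(a) W^{-\eta}$.
By continuity there are points $p_0 = z, p_1, \dots, p_k$ on $\gamma$ with
$D(p_0,p_j) = j(T+2)$. They satisfy $D(p_i,p_j) \geq (T+2)|i-j|$. The balls of
radius $r$ around them lie in $B_a$, and any choice of points $z_j$ in these
balls is spread. Furthermore,
\[
  \|f(z_j) - f(z_0)\| \leq \|f(p_j) - f(p_0)\| + 2r\Lambda_a
  \leq 3\omega(a) W^{-\eta}.
\]
Thus $V_a \geq v_a$, a contradiction. We conclude that
\[
  \Len(f \circ \gamma) > t^{-\eta} \omega(a)^{1-\eta} (1 + \|a\|)^{-\eta}.
\]
Since $\omega(a) \geq C^{-1} \omega(z)^{1-\eta}$ and
$1 + \|a\| \leq 2(1 + \|z\|)$, the bound with $2\eta$ follows.
\end{proof}

\begin{lemma} \label{lem:growth}
Let $f$ be a decoder that satisfies the length bound of
Proposition~\ref{prop:length} with $\eta = 1/2$. Then $f$ is complete. Moreover,
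for every entire map $\psi: \CC^m \to \CC^d$ there is a constant $C$ with
\begin{equation} \label{eq:growth}
  \|\psi\|_r^2 \leq C \log\big(2 + \|f \circ \psi\|_{4r}\big)
  \quad \text{for all } r > 0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma$ run from $p$ to $z$ with $\Len(f \circ \gamma) \leq L$. Constants
may depend on $f$ and $p$. Let $k = \lfloor D(p,z)/\ell \rfloor$, and cut
$\gamma$ at the first times at which $D(p,\gamma)$ equals
$0, \ell, \dots, k\ell$. The length bound applies to each of the $k$ arcs
between consecutive cuts, so
\[
  L \geq c \sum_{j=0}^{k-1} (1 + \|p\| + j\ell)^{-1/2} \geq C^{-1}\sqrt{k}.
\]
Hence $\|z\| \leq \|p\| + (k+1)\ell \leq C(1+L)^2$, which proves completeness.
If $D(p,z) \geq \ell$, the length bound for the reversed curve gives
$\omega(z) \leq c^{-2} L^2 (1 + \|z\|) \leq C(1+L)^4$. Otherwise
$\|z\| \leq \|p\| + \ell$. In both cases
\begin{equation} \label{eq:imag}
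  \|\im z\|^2 \leq 4 \log(1 + L) + C.
\end{equation}

Put $g = f \circ \psi$ and let $\|w\| \leq 2r$. By Cauchy's estimate,
$\|J_g\| \leq \|g\|_{4r}/(2r)$ on the ball of radius $2r$. So the image under
$f$ of the curve $u \mapsto \psi(uw)$, $u \in [0,1]$, has length at most
$\|g\|_{4r}$. Eq.~\ref{eq:imag} with $p = \psi(0)$ gives
$\|\im \psi(w)\|^2 \leq C \log(2 + \|g\|_{4r})$. The Borel--Carath\'eodory
inequality states that an entire function $\varphi$ on $\CC$ satisfies
\[
  \max_{|t| \leq r} |\varphi(t)|
  \leq 2 \max_{|t| \leq 2r} |\im \varphi(t)| + 3|\varphi(0)|.
\]
Applying it to the components of $\psi$ on each complex line through the origin
proves Eq.~\ref{eq:growth}.
\end{proof}

\subsection{Recovering the latent coordinates}

Let $\G = \G_{d,n}$ be a Borel set of decoders with $\Pi_{d,n}(\G) = 1$ on
which almost every real point is simple, and on which the conclusions of
Lemma~\ref{lem:average} and of Proposition~\ref{prop:length} with $\eta = 1/2$
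hold. We call its members \emph{typical}. They all have order less than four,
and $\G$ does not depend on any latent distribution.

\begin{theorem} \label{thm:main}
Let $n > d$ and $f \in \G_{d,n}$, and let $g: \CC^m \to \CC^n$ be any decoder
of order less than four. Let $\mu$ and $\nu$ be probability measures with
densities on $\RR^d$ and $\RR^m$. Let $\sigma, \tau \geq 0$, and assume that
$m < n$ or that $\sigma = \tau$. If
\[
  (f_*\mu) * \N(0, \sigma^2 \Id) = (g_*\nu) * \N(0, \tau^2 \Id),
\]
then $\sigma = \tau$, and there is a unique affine map $A: \RR^m \to \RR^d$
with
\[
  g = f \circ A, \qquad A_*\nu = \mu.
\]
The map $A$ is onto. If $m = d$, the averaged metric of $g$ exists and gives
the true latent distances:
\[
  \|A(w) - A(w')\|^2 = \tfrac1n\,(w - w')^T \overline{M}_g\,(w - w').
\]
In particular, if $g \in \G_{d,n}$, then $A$ is a rigid motion, that is, a
Euclidean isometry.
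\end{theorem}

\begin{proof}
Suppose that $\sigma \neq \tau$, so that $m < n$. Dividing characteristic
functions shows that one of $f_*\mu$ and $g_*\nu$ is the convolution of the
other with a nondegenerate Gaussian, and so has a density. This is impossible,
since $f(\RR^d)$ and $g(\RR^m)$ are null sets in $\RR^n$. Hence
$\sigma = \tau$, and dividing again gives $f_*\mu = g_*\nu$.

The decoder $f$ is complete by Lemma~\ref{lem:growth}, and $\mu$ is
concentrated on its simple points. By Proposition~\ref{prop:factor} there is a
unique decoder $\psi$ with $g = f \circ \psi$, and $\psi_*\nu = \mu$.
Eq.~\ref{eq:order} and Eq.~\ref{eq:growth} give
$\|\psi\|_r \leq C(1+r)^{\rho/2}$ with $\rho/2 < 2$. By Cauchy's estimate all
Taylor coefficients of $\psi$ of degree at least two vanish. So $A = \psi$ is
affine, and it is onto because $A_*\nu$ has a density.

If $m = d$, write $A(w) = Hw + b$. Lemma~\ref{lem:average} gives
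$\overline{M}_g = nH^T H$, which is the stated formula. If $g$ is typical, the
same lemma gives $\overline{M}_g = n \Id$, so $H$ is orthogonal.
\end{proof}

Neither the condition $n > d$ nor the condition $\rho < 4$ can be relaxed.

\begin{example}
Let $n \leq d$. Almost surely $J_f(0)$ has rank $n$, so by analyticity $J_f$
has rank $n$ almost everywhere. Thus $f_*\mu$ has a density whenever $\mu$ has
one. Let $g: \CC^d \to \CC^n$ be the projection on the first $n$ coordinates
and $\nu = f_*\mu \otimes \N(0, \Id_{d-n})$. Then $g_*\nu = f_*\mu$, although
$g$ is linear and $f$ is almost surely not affine.
\end{example}

\begin{example}
Let $n > d \geq 2$, $f \in \G$ and $\psi(w) = (w_1 + w_2^2, w_2, \dots, w_d)$.
Then $g = f \circ \psi$ satisfies Eq.~\ref{eq:order} with $\rho = 4$, and
$g_*\nu = f_*\mu$ for $\nu = (\psi^{-1})_*\mu$. By the uniqueness in
Proposition~\ref{prop:factor}, $g$ is not an affine reparametrization of $f$.
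For $d = 1$, take $\psi(w) = w^2$ and any density supported on the positive
half-line.
\end{example}

\begin{remark}
Suppose that $m = d$, that $\mu$ and $\nu$ are product measures, and that at
most one factor of $\mu$ is Gaussian. By the identifiability of linear
independent component analysis \cite{C94}, the linear part of $A$ is then a
permutation times a diagonal matrix. So nonlinear independent component
analysis is identifiable, within the decoders of order less than four, for
almost every mixing function with one more sensor than sources.
\end{remark}

\begin{remark}
The set $\G$ also has probability one under every law that is absolutely
continuous with respect to $\Pi_{d,n}$. By the Cameron--Martin theorem and
rescaling, affine identifiability thus holds almost surely for $f_0 + sf$,
where $s > 0$ is arbitrary and the components of $f_0$ lie in the reproducing
kernel Hilbert space of the RBF kernel. Such $f_0$ approximate every continuous
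map uniformly on compact sets.
\end{remark}

\section{Gaussian process models} \label{sec:gplvm}

Buchholz and Sch\"olkopf \cite{BS24} point out that identifiability within a
dense class of functions may be hard to exploit, since spurious solutions can
be approximated from inside the class. Our class is dense, but it comes with a
prior, and we now show that exact Bayesian inference does exploit it. We then
treat compositions of Gaussian processes.

\subsection{Posterior consistency}

The Bayesian GPLVM \cite{TL10} has parameter $\vartheta = (f, \mu, \sigma)$.
Given $\vartheta$, the data are
\[
  x_i = f(z_i) + \sigma \epsilon_i, \qquad z_i \sim \mu, \quad
  \epsilon_i \sim \N(0, \Id),
\]
with all $z_i$ and $\epsilon_i$ independent. We allow any prior under which $f$
has law $\Pi_{d,n}$ and $\mu$ almost surely has a density. The usual choice
$\mu = \N(0,\Id)$ is a special case. With the weak topology for $\mu$, the
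parameter space is Polish. The \emph{orbit} of $\vartheta$ consists of the
parameters $(f \circ A, (A^{-1})_*\mu, \sigma)$, where $A$ is a rigid motion.

Let $Q_\vartheta$ be the conditional law of $\|z_1 - z_2\|$ given $x_1$, $x_2$
and $\vartheta$. This is what an observer who knew the true model would
conclude about the latent distance. For $\sigma > 0$ it is obtained by drawing
$z_1$ and $z_2$ independently, with laws proportional to
$\exp(-\|x_i - f(z)\|^2/2\sigma^2)\,\mu(\mathrm{d}z)$. For $\sigma = 0$ it is
the point mass at the distance between the preimages of $x_1$ and $x_2$, which
are almost surely unique. In both cases $Q_\vartheta$ is constant on the orbit.

\begin{proposition} \label{prop:posterior}
Let $n > d$ be fixed. For almost every $\vartheta$ under the prior, the
following hold almost surely as $N \to \infty$. The posterior probability given
$x_{1:N}$ of every open set containing the orbit of $\vartheta$ tends to one.
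The posterior law of $\|z_1 - z_2\|$ converges weakly to $Q_\vartheta$. In
particular, when $\sigma = 0$ it concentrates at the true latent distance.
\end{proposition}

\begin{proof}
We follow Doob's argument \cite{D49}. Apply martingale convergence to a
countable convergence determining family of bounded continuous functions. This
shows that the posterior law of $(\vartheta, \|z_1 - z_2\|)$ given $x_{1:N}$
almost surely converges weakly to the posterior law given $x_{1:\infty}$.

Draw $\vartheta'$ from the posterior given $x_{1:\infty}$, conditionally
independently of $\vartheta$. The pairs $(\vartheta', x_{1:\infty})$ and
$(\vartheta, x_{1:\infty})$ have the same law. So almost surely both decoders
are typical, both latent laws have densities, and the empirical measure of the
data converges to the data distribution of each of the two parameters. These
distributions therefore agree. By Theorem~\ref{thm:main}, $\vartheta'$ lies in
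the orbit of $\vartheta$. The limiting posterior is thus concentrated on this
orbit, and the first claim follows from the portmanteau theorem.

The posterior law of $\|z_1 - z_2\|$ given $x_{1:\infty}$ is the posterior
average of $Q_{\vartheta'}$. This equals $Q_\vartheta$, because
$Q_{\vartheta'} = Q_\vartheta$ on the orbit.
\end{proof}

\subsection{Deep Gaussian processes}

Let $d = n_0 < n_1 < \dots < n_L$, and draw $f^{(j)} \sim \Pi_{n_{j-1},n_j}$
independently. Put $F_0 = \Id$ and $F_j = f^{(j)} \circ F_{j-1}$, so that $F_L$
is a deep Gaussian process \cite{DL13}. Write $\exp_L$ for the $L$-fold
iterated exponential. The counterpart of Eq.~\ref{eq:order} at depth $L$ is
\begin{equation} \label{eq:deep}
  \|g\|_r \leq \exp_L\big(C(1+r)^\rho\big) \quad \text{for all } r \geq 0.
\end{equation}
By induction, any composition of $L$ decoders that satisfy Eq.~\ref{eq:order}
with $\rho = 2$ satisfies Eq.~\ref{eq:deep} with $\rho = 2$, whatever its
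widths. This includes $F_L$.

\begin{proposition} \label{prop:deep}
Almost surely, $F_L$ has the following property. Let $g: \CC^m \to \CC^{n_L}$
be a decoder that satisfies Eq.~\ref{eq:deep} with $0 < \rho < 4$, and let
$\mu$ and $\nu$ have densities on $\RR^d$ and $\RR^m$. If
$g_*\nu = (F_L)_*\mu$, then $g = F_L \circ A$ for a surjective affine map $A$
with $A_*\nu = \mu$.
\end{proposition}

\begin{proof}
For fixed $p \in \RR^d$, the point $F_{j-1}(p)$ is independent of $f^{(j)}$. By
Lemma~\ref{lem:simple} it is almost surely simple for $f^{(j)}$. By Fubini's
theorem, almost surely this holds for all $j$ and almost every $p$. Fix a draw
with this property in which all layers are typical. Then $(F_{j-1})_*\mu$ is
concentrated on the simple points of $f^{(j)}$, for every $\mu$ with a density.

Proposition~\ref{prop:factor} gives a decoder $\psi$ with
$g = f^{(L)} \circ \psi$ and $\psi_*\nu = (F_{L-1})_*\mu$. If $L \geq 2$,
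Eq.~\ref{eq:growth} shows that $\psi$ satisfies Eq.~\ref{eq:deep} at depth
$L-1$, with the same $\rho$ and a larger $C$. We may thus remove one layer at a
time until $L = 1$, where Theorem~\ref{thm:main} applies.
\end{proof}

Gaussian observation noise can be added exactly as in Theorem~\ref{thm:main}.

\section{Concluding remarks}

We asked whether a generic nonlinear decoder is exactly identifiable from the
data distribution alone. For the RBF prior, and competitors of order less than
four, this is the case precisely when $n > d$. The expected metric enters
twice. Its growth in the imaginary directions rules out nonlinear
reparametrizations, and its value on the real latent space fixes the linear
part. Euclidean latent distances can therefore be identifiable even though the
data manifold is curved.

The results concern almost every decoder under the prior, and
Proposition~\ref{prop:posterior} gives neither a rate nor an algorithm. Since
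the argument rests on analytic continuation, we expect convergence to be slow
when $n$ is small. Quantifying the trade-off between $n$ and the sample size,
and treating kernels whose sample paths are not entire, remain open.

\end{document}
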